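# Semidefinite nonparametric tensor estimator and its computational optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a sum of products of $K$ functions from reproducing kernel Hilbert spaces can be estimated in polynomial time when the joint design is arbitrary. If the eigenvalues of each kernel decay as $j^{-1/s}$, a Gaussian process posterior mean is known to attain the minimax rate $n^{-1/(1+s)}$. We propose a semidefinite estimator that runs in time polynomial in both $n$ and $K$ and needs no initial guess, incoherence or restricted strong convexity. Up to logarithmic factors its rate is $n^{-\alpha}$, where
$$\alpha=\min\Big\{\frac1{1+s},\ \frac{(3K-2)s+2}{(5K-2)s+2}\Big\}.$$
We prove that this exponent is optimal among low-degree polynomial estimators. Under a hardness conjecture for Gaussian mixtures, it is optimal among all polynomial-time estimators. The minimax exponent is then efficiently attainable exactly when $s\ge(2K-2)/(3K-2)$, and for smaller $s$ the posterior mean cannot be computed to its own statistical accuracy. For $s<(K-2)/(2K-2)$, this intractability already follows from the standard noisy XOR conjecture.

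## 1. Introduction

In multi-task learning, recommendation and spatiotemporal analysis, a response depends jointly on several sources of information. A low rank tensor model describes this dependence by a few products, with one factor for each source. Signoretto et al. (2013) made the model nonparametric by taking the factors from reproducing kernel Hilbert spaces (RKHSs).

Kanagawa et al. (2016) showed that a Gaussian process posterior mean learns such a model at the rate of a single factor. A main attraction of their theorem is that it restricts only the complexity of each source separately, so the sources may depend on one another in any way. The posterior has to be approximated by Markov chain Monte Carlo, and no bound on the running time was given.

The efficient alternatives have weaker guarantees. Alternating minimization attains the minimax rate when the sources are independent, the components are incoherent and the starting point is close to the truth (Suzuki et al., 2016). Regression with the product kernel needs none of these conditions, but we show that its worst-case exponent tends to $1/2$ as the number of sources grows. This leaves a basic question: how much of the Bayesian guarantee can an efficient algorithm deliver?

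In this paper, we identify the answer at the level of the exponent. We construct a convex relaxation from a chain of semidefinite constraints and bound the risk of least squares over it for every design. The estimator is minimax optimal when the eigenvalues decay slowly. When they decay quickly, a second exponent takes over, which tends to $3/5$ as the number of sources grows. The proof rests on a certificate for the injective norm of a Gaussian tensor with arbitrary covariance.

We also give three lower bounds. The first matches the new exponent and holds unconditionally for estimators that are low-degree polynomials of the design. The second matches it for all polynomial-time estimators, assuming that a variant of the "parallel pancakes" testing problem is hard. The third gives a smaller polynomial gap from the standard noisy XOR conjecture.

## 2. Problem formulation

Let $n,K\ge2$. We observe inputs $x_i=(x_i^{(1)},\dots,x_i^{(K)})\in\mathcal X_1\times\dots\times\mathcal X_K$ and outputs
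$$y_i=f^*(x_i)+\epsilon_i,\qquad f^*(x)=\sum_{r=1}^{d^*}\prod_{k=1}^Kf_r^{*(k)}(x^{(k)}).\tag{1}$$
Each $f_r^{*(k)}$ belongs to the RKHS $\mathcal H_k$ of a kernel $\mathsf k_k$ on $\mathcal X_k$. Let $\mathcal F(\Lambda)$ be the set of functions of this form, of any rank, with $\sum_r\prod_k\|f_r^{(k)}\|_{\mathcal H_k}\le\Lambda$. If all factors have norm at most $R$, one can take $\Lambda=d^*R^K$.

An estimator receives $y$ and the $K$ Gram matrices. Its output need not have low rank. The loss is $\|\hat f-f^*\|_n^2=\frac1n\sum_i(\hat f(x_i)-f^*(x_i))^2$, and we identify a function with its vector of sample values. Running times count arithmetic operations, with eigendecomposition and Gaussian sampling treated as polynomial-time primitives. For a matrix, $\|\cdot\|$ is the operator norm.

**Relation to the Bayesian setting** Kanagawa et al. (2016) also let the kernel depend on $r$. For a bounded maximal rank, averaging the kernels over $r$ reduces their model to (1), at the cost of constants.

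## 3. Convex estimation of nonlinear tensor model

Our estimator is least squares over a convex set containing $\mathcal F(\Lambda)$. We first relax rank-one tensors of order three and then link $K$ copies of this relaxation.

### 3.1. Relaxation for tensors of order three

Let $A,H,B$ be Euclidean spaces and $T\in A\otimes H\otimes B$. For a subset $S$ of the three factors, $T_S$ is the unfolding of $T$ whose rows are indexed by $S$. For a matrix on $A\otimes B$, the partial transpose $\Gamma$ is defined by $(X\otimes Y)^\Gamma=X\otimes Y^\top$.

Let $\mathcal S(A,H,B)$ be the set of $T$ for which there are symmetric matrices $Z$ on $A\otimes B$ and $Z'$ on $H$ with
$$\begin{pmatrix}Z&T_{AB}\\T_{AB}^\top&Z'\end{pmatrix}\succeq0,\qquad Z^\Gamma=Z,\qquad \operatorname{tr}Z\le1,\qquad\operatorname{tr}Z'\le1.\tag{2}$$
This set is compact, convex and symmetric. It contains $u\otimes v\otimes w$ whenever the three vectors have norm at most one: take $Z=uu^\top\otimes ww^\top$ and $Z'=vv^\top$.

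### 3.2. The chain relaxation and the corresponding estimator

Let $\mu_{k,1}\ge\dots\ge\mu_{k,n}$ be the eigenvalues of the $k$-th Gram matrix divided by $n$. Its eigendecomposition gives vectors $\phi_{k,i}\in H_k:=\mathbb R^n$ with
$$\langle\phi_{k,i},\phi_{k,i'}\rangle=\mathsf k_k(x_i^{(k)},x_{i'}^{(k)}),\qquad\frac1n\sum_i\phi_{k,i}\phi_{k,i}^\top=\operatorname{diag}(\mu_{k,1},\dots,\mu_{k,n}).$$
For $0\le\ell\le J:=\lceil\log_2n\rceil$, obtain $\phi^\ell_{k,i}$ by setting all coordinates after the first $2^\ell$ to zero. Put $\Phi_i^\ell=\bigotimes_k\phi^\ell_{k,i}$ and $\Phi_i=\Phi_i^J$. Define
$$A_k=\operatorname{span}_{i,\ell}\{\phi^\ell_{1,i}\otimes\dots\otimes\phi^\ell_{k,i}\},\qquad B_k=\operatorname{span}_{i,\ell}\{\phi^\ell_{k+1,i}\otimes\dots\otimes\phi^\ell_{K,i}\},$$
with $A_0=B_K=\mathbb R$, and let $E_k=A_{k-1}\otimes H_k\otimes B_k$. Every $E_k$ contains all $\Phi_i^\ell$, and $A_k\otimes B_k\subseteq E_k\cap E_{k+1}$.

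We call $(T_1,\dots,T_K)$ *feasible* if
$$T_k\in\mathcal S(A_{k-1},H_k,B_k)\quad(k\le K),\qquad T_k-T_{k+1}\perp A_k\otimes B_k\quad(k<K).\tag{3}$$
The estimator is
$$\hat f=\operatorname*{argmin}_{v\in\Lambda\mathcal C}\|y-v\|_n^2,\qquad\mathcal C=\big\{(\langle T_1,\Phi_i\rangle)_{i=1}^n:(T_1,\dots,T_K)\text{ is feasible}\big\}.\tag{4}$$

A product of functions of RKHS norm at most one has sample values $\langle w_1\otimes\dots\otimes w_K,\Phi_i\rangle$ with $\|w_k\|\le1$. The orthogonal projections of $w_1\otimes\dots\otimes w_K$ onto $E_1,\dots,E_K$ satisfy (3). Hence $\mathcal F(\Lambda)\subseteq\Lambda\mathcal C$.

### 3.3. Computation

The space of dimension $n^K$ is never formed. The spaces $A_k$ and $B_k$ have dimension at most $n(J+1)$. Their orthonormal bases, and the inclusions used in (3), are obtained from entrywise products of truncated Gram matrices. Thus (4) is a semidefinite program with $K$ blocks (2), each of order $O(n^2\log^2n)$.

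Its feasible region is bounded. Within the subspace given by the equality constraints, it contains a ball of inverse polynomial radius, centered where all $T_k=0$ and all $Z,Z'$ are multiples of the identity with trace $1/2$. The ellipsoid method therefore reaches objective error $\eta$ in time polynomial in $n$, $K$ and $\log(2+(\Lambda^2+\|y\|^2)/\eta)$. By convexity, its output $v$ satisfies $\|v-\hat f\|_n^2\le\eta$. Neither $s$ nor the rank is an input.

## 4. Convergence rate analysis

We give upper bounds for fixed and random designs, and then show in which sense they cannot be improved. All proofs are in the supplementary material.

### 4.1. Upper bound for fixed design

**Assumption 1** *The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the inputs.*

**Assumption 2** *The kernels satisfy $\mathsf k_k(x,x)\le1$. There are $0<s<1$ and $c_0>0$ with $\mu_{k,j}\le c_0j^{-1/s}$ for all $k,j$.*

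In the norm $\|\cdot\|_n$, the unit ball of $\mathcal H_k$ is an ellipsoid with semi-axes $\sqrt{\mu_{k,j}}$. Up to constants, Assumption 2 is therefore equivalent to a metric entropy bound $O(t^{-2s})$ at radius $t$ (Carl & Stephani, 1990). This is the condition used by Kanagawa et al. (2016). It does not restrict how the $K$ components of the inputs are paired.

The rates are easiest to compare in the notation
$$a=\frac1s,\qquad b=1+\frac{a-1}K,\qquad r_n(t)=n^{-t/(1+t)},\qquad \rho_n=r_n(a)+r_n(b+\tfrac12)\log^3n .$$

**Theorem 1** *Under Assumptions 1 and 2, there is a constant $C$ depending only on $s$ and $c_0$ such that, for every regression function $f^*$,*
$$\mathrm E\|\hat f-f^*\|_n^2\le\inf_{f\in\mathcal F(\Lambda)}\|f-f^*\|_n^2+C\sigma(\sigma+\Lambda K^{3/2})\,\rho_n .$$

The first term allows misspecification and vanishes if $f^*\in\mathcal F(\Lambda)$. The two terms of $\rho_n$ have the exponents displayed in the abstract. They cross at
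$$s_K=\frac{2K-2}{3K-2}.$$
For $s>s_K$, the rate is $n^{-1/(1+s)}$ with no logarithmic loss.

The new exponent arises as follows. Fitting $D$ directions without restriction costs $D/n$. The leading part of the remaining noise is a Gaussian tensor with effective dimension $D$ and variance $D^{-b}$ per direction. Its Euclidean norm is about $D^{1/2-b/2}$, but (3) certifies that its correlation with any product is at most about $D^{1/4-b/2}$. Balancing $D/n$ against $D^{1/4-b/2}/\sqrt n$ gives $r_n(b+\frac12)$.

For comparison, let $\mathcal P_n$ be the set of instances (kernels, design and $f^*$) satisfying Assumptions 1 and 2 with $\sigma=c_0=1$, in which $f^*$ is a single product of factors of norm at most one. In statements about $\mathcal P_n$, both $K$ and $s$ are fixed.

**Proposition 2** *The minimax risk over $\mathcal P_n$ is of order $r_n(a)$. Among estimators that are linear in $y$, it is of order $r_n(b)$.*

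The first statement is the known statistical rate. Since $b<\min\{a,b+\frac12\}$, the second shows that (4) improves polynomially on kernel ridge regression, with any kernel, for every $K$ and $s$. For example, $s=1/5$ gives the following exponents.

| | $K=2$ | $K=4$ | $K\to\infty$ |
|---|---|---|---|
| Best linear estimator | $3/4$ | $2/3$ | $1/2$ |
| Estimator (4) | $7/9$ | $5/7$ | $3/5$ |
| Minimax | $5/6$ | $5/6$ | $5/6$ |

### 4.2. Upper bound for random design

The same rate holds for prediction at a new input.

**Assumption 3** *The inputs are i.i.d. from an arbitrary distribution $P$. The kernels are measurable, have separable RKHSs and satisfy $\mathsf k_k(x,x)\le1$. The integral operator of $\mathsf k_k$ under the $k$-th marginal of $P$ has $j$-th eigenvalue at most $c_0j^{-1/s}$.*

Let $n$ be even. To predict at $x$, replace $x_n$ by $x$ and construct $\mathcal C$ from the resulting $n$ inputs. Minimize $\sum_{i\le n/2}(y_i-v_i)^2$ over $v\in\Lambda\mathcal C$, and return $\tilde f(x)=v_n$. The inputs are processed in uniformly random order, so that all ties are broken symmetrically.

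**Theorem 3** *Suppose that Assumptions 1 and 3 hold and $f^*\in\mathcal F(\Lambda)$. For an independent $x\sim P$,*
$$\mathrm E(\tilde f(x)-f^*(x))^2\le C(\sigma+\Lambda)(\sigma+\Lambda K^{3/2})\,\rho_n,$$
*where $C$ depends only on $s$ and $c_0$.*

### 4.3. Computational lower bound

We begin with an unconditional result. An estimator has *degree $\Delta$* if each fitted value is a polynomial of degree at most $\Delta$ in the entries of the Gram matrices. Its coefficients may be arbitrary measurable functions of $y$.

**Theorem 4** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, there is a prior on $\mathcal P_n$ under which every estimator of degree at most $n^c$ has Bayes risk at least $n^{-\varepsilon}r_n(b+\frac12)$.*

The prior comes from a testing problem. Let $\mathrm{He}_K(t)=\prod_{k=1}^K(t-\tau_k)$ be the monic Hermite polynomial for $N(0,1)$. For small $|\eta|$, the polynomial $\mathrm{He}_K-\eta$ has $K$ simple real zeros. Let $\nu_\eta$ be the unique measure on these zeros whose moments of orders $0,\dots,K-1$ agree with those of $N(0,1)$.

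The measure $\nu_0$ is the Gauss–Hermite quadrature rule. It has positive weights and matches all moments up to order $2K-1$. The nodes and weights are smooth in $\eta$, so $\nu_\eta$ is a probability measure for small $|\eta|$.

For a large dimension $m$ and $0\le\gamma\le1$, put $\delta=m^{-K/4}$. We define two distributions of $(\xi_i,z_i)_{i\le N}$, in both of which the $z_i$ are independent uniform signs.

- Under $\mathbb Q$, the $\xi_i$ are independent $N(0,I_m)$ vectors, independent of $z$.
- Under $\mathbb P_\gamma$, draw $u$ uniformly from the unit sphere. Independently for each $i$, draw $t_i\sim\nu_{\delta z_i}$, $g_i\sim N(0,1)$ and $g_i'\sim N(0,I_m)$, and set $\xi_i=(\sqrt{1-\gamma^2}\,t_i+\gamma g_i)u+(I-uu^\top)g_i'$.

The link to tensor regression is that, under $\mathbb P_0$,
$$\prod_{k=1}^K(\langle u,\xi_i\rangle-\tau_k)=\delta z_i.\tag{5}$$
A single product thus fits the random signs exactly.

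**Conjecture 1 (parallel pancakes)** *For every $\varepsilon>0$, with $N=\lfloor m^{K-\varepsilon}\rfloor$ and $\gamma=m^{-K}$, no randomized polynomial-time test distinguishes $\mathbb P_\gamma$ from $\mathbb Q$ with error probabilities tending to zero.*

With $\delta=0$, this is the problem of Diakonikolas et al. (2017), for which $m^K$ is the predicted sample threshold. The version with displaced nodes is formulated here, and Lemma B.1 proves that low-degree polynomials do not distinguish the two distributions. The smoothing $\gamma$ excludes the known lattice algorithms, which need exponentially small noise (Zadik et al., 2022; Diakonikolas & Kane, 2022).

Our second conjecture is standard; see Alekhnovich (2003) and Feldman et al. (2015). Draw $N$ independent uniform tuples $(j_{i1},\dots,j_{iK})\in\{1,\dots,m\}^K$, each with a sign $\beta_i$. Under the null, the signs are independent and uniform. Under the alternative, $\beta_i=\prod_ku_{j_{ik}}$ for a uniform $u\in\{\pm1\}^m$, with each sign flipped independently with probability $q$.

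**Conjecture 2 (noisy XOR)** *Let $K\ge3$. There is $0<q<1/2$ such that, for every $\varepsilon>0$ and $N=\lfloor m^{K/2-\varepsilon}\rfloor$, no randomized polynomial-time test solves this problem with error probabilities tending to zero.*

**Theorem 5** *Let $\varepsilon>0$.*

*(i) Under Conjecture 1, no randomized polynomial-time estimator has risk $O(n^{-\varepsilon}r_n(b+\frac12))$ uniformly over $\mathcal P_n$.*

*(ii) Under Conjecture 2, no such estimator has risk $O(n^{-\varepsilon}r_n(2b))$ uniformly over $\mathcal P_n$.*

*Both statements also hold for prediction at a new input under Assumption 3.*

Theorem 1, Proposition 2 and part (i) show that, under Conjecture 1, the optimal polynomial-time exponent is $\alpha$ for every $K\ge2$ and $0<s<1$. A gap is present even for two sources and rank one, as soon as $s<1/2$. The hard instances also satisfy all assumptions of the Bayesian theory, which gives the following consequence.

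**Corollary 6** *Suppose that Conjecture 1 holds and $s<s_K$, or that Conjecture 2 holds and $s<(K-2)/(2K-2)$. Let $\hat f_{\rm GP}$ be the posterior mean of Kanagawa et al. (2016), with fixed hyperparameters admissible in their Theorem 1. No randomized polynomial-time algorithm returns $\bar f$ with $\mathrm E\|\bar f-\hat f_{\rm GP}\|_n^2=O(n^{-1/(1+s)})$ uniformly under the assumptions of that theorem.*

This applies in particular to every sampling scheme that runs in polynomial time.

## 5. Related work

The model and the statistical benchmark come from Signoretto et al. (2013) and Kanagawa et al. (2016). Imaizumi & Hayashi (2016) analyzed a related Bayes estimator. The closest algorithmic result is the local analysis of Suzuki et al. (2016). For independent sources, product kernels already attain the single-factor rate up to logarithms (cf. Lin, 2000). The gap found here is therefore caused by dependence between the sources.

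Semidefinite relaxations of tensor norms were used by Hopkins et al. (2015), Barak & Moitra (2016) and Foster & Risteski (2019), with isotropic noise or random isotropic measurements. Applying Cauchy–Schwarz to one mode and then regrouping indices is an idea from that literature. The partial transpose constraint, and the reduction inequality in Lemma A.1, come from entanglement theory (Peres, 1996; Horodecki & Horodecki, 1999). Bandeira et al. (2024) bounded injective norms for general covariances by geometric arguments. Our analysis needs an efficient certificate that depends on the trace of the covariance and has size polynomial in $K$.

Computational gaps are known for tensor regression with Gaussian design (Luo & Zhang, 2022) and for latent variable tensors (Lee & Wang, 2023). Zhang et al. (2014) showed that ill-conditioned designs obstruct efficient sparse regression when the output must be sparse. Kelner et al. (2024) and Buhai et al. (2024) treated unrestricted outputs by hiding the parameter in a nearly null direction of the design. Hsieh & Kothari (2022) planted solutions of unusually large norm in random polynomial systems. Our construction follows the same principle. The factorization (5) realizes it with product measurements, at the scale that matches the upper bound.

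Labeled pancakes appear in Bubeck et al. (2019). The second moment calculation in Lemma B.1 follows Kunisky et al. (2019) and Mao & Wein (2021). Low-degree estimation was formalized by Schramm & Wein (2022), and Li (2026) gives conditional reductions from detection to estimation. Low-degree bounds do not imply hardness in general (Jia & Vijayaraghavan, 2026), which is why Theorems 4 and 5 are stated separately.

## 6. Conclusion and discussion

We constructed a polynomial-time estimator for nonparametric tensor regression with an arbitrary design. Its exponent is optimal among low-degree estimators and, conditionally, among all efficient ones. Under that condition, the design-free Bayesian rate can be reproduced efficiently, up to logarithms, precisely when $s\ge s_K$.

The matching bound for general algorithms depends on Conjecture 1, and we have not derived this conjecture from an older one. The lower bounds concern worst-case kernels and designs, so they do not preclude fast mixing on benign data. The semidefinite program is also large, and a faster algorithm with the same guarantee would be valuable.

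# Supplementary material

## A. Proofs of the upper bounds

All projections are orthogonal. The constants in Lemmas A.1–A.4 are absolute.

### A.1. Gaussian tensors of order three

Write $\|W\|_{\mathcal S}=\max_{T\in\mathcal S(A,H,B)}\langle W,T\rangle$ and $\lambda=\log(2+\dim A+\dim H+\dim B)$.

**Lemma A.1** *For every $W$ and every symmetric matrix $R$ on $A\otimes B$,*
$$\|W\|_{\mathcal S}\le\min\{\|W_A\|,\|W_H\|,\|W_B\|\},\qquad\|W\|_{\mathcal S}^2\le\|R\|+\|(W_{AB}W_{AB}^\top-R)^\Gamma\|.$$

*Proof.* Factor the block matrix in (2), so that $Z=UU^\top$, $T_{AB}=UV^\top$ and $Z'=VV^\top$. By Cauchy–Schwarz,
$$\langle W,T\rangle^2\le\|W_{AB}^\top U\|_F^2\|V\|_F^2\le\operatorname{tr}(ZW_{AB}W_{AB}^\top).$$
This is at most $\|W_H\|^2$. The second claim follows because $\operatorname{tr}(ZX)=\operatorname{tr}(ZX^\Gamma)$ for every $X$.

For an orthonormal basis $(e_p)$ of $B$, let $\Omega_{pq}=I_A\otimes(e_pe_q^\top-e_qe_p^\top)$. Expanding the product gives
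$$(\operatorname{tr}_BZ)\otimes I_B-Z=\sum_{p<q}\Omega_{pq}Z^\Gamma\Omega_{pq}^\top\succeq0,$$
where $\operatorname{tr}_B$ is the partial trace. Hence $\operatorname{tr}(ZW_{AB}W_{AB}^\top)\le\operatorname{tr}((\operatorname{tr}_BZ)W_AW_A^\top)\le\|W_A\|^2$. Being symmetric, $Z$ is also invariant under transposition on $A$. The same argument therefore gives $\|W_B\|^2$. ∎

For $D\ge1$, call a centered Gaussian tensor $W$ *$D$-bounded* if its covariance $\Sigma$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le D$. Its *$S$-marginal* is $\Sigma_S=\mathrm EW_SW_S^\top$, a partial trace of $\Sigma$. The *heavy projection* of a marginal is its spectral projection for eigenvalues greater than $\sqrt D$. It has rank at most $\sqrt D$.

We use three facts.

**(G1)** A centered Gaussian $p\times q$ matrix $X$ satisfies
$$\mathrm E\|X\|^2\le2(1+\log(p+q))\max\{\|\mathrm EXX^\top\|,\|\mathrm EX^\top X\|\}.$$
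This is the integrated tail bound of Tropp (2015, Theorem 4.1.1).

**(G2)** If a centered Gaussian vector $X$ has covariance at most $I$, then $\mathrm EF(X)\le\mathrm EF(G)$ for convex $F$ and standard Gaussian $G$. This follows by adding an independent Gaussian and applying Jensen's inequality. For a $p\times q$ matrix, Gordon's bound then gives $\mathrm E\|X\|\le\sqrt p+\sqrt q$.

**(G3)** A projection $Q$ acting on the factors $S$ preserves $D$-boundedness and replaces $\Sigma_S$ by $Q\Sigma_SQ$. It decreases the complementary marginal in the semidefinite order, because $W_S^\top QW_S\preceq W_S^\top W_S$.

**Lemma A.2** *Let $W$ be $D$-bounded with values in $A'\otimes H\otimes B'$, where $A'\subseteq A$ and $B'\subseteq B$ have dimensions $d_A,d_B\le\sqrt D$. Suppose that*
$$d_A\|\Sigma_A\|\le D,\qquad d_B\|\Sigma_B\|\le D,\qquad\|\Sigma_{AB}\|\le\sqrt D.$$
*Then $\mathrm E\|W\|_{\mathcal S}\le C\lambda^{1/2}D^{1/4}$.*

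*Proof.* Let $\tilde W$ be an independent copy of $W$. The pair $(W\pm\tilde W)/\sqrt2$ has the same law as $(W,\tilde W)$. Together with Jensen's inequality, this gives
$$\mathrm E\|(W_{AB}W_{AB}^\top-\Sigma_{AB})^\Gamma\|\le\mathrm E\|(W_{AB}W_{AB}^\top-\tilde W_{AB}\tilde W_{AB}^\top)^\Gamma\|\le2\,\mathrm E\|(W_{AB}\tilde W_{AB}^\top)^\Gamma\|.$$
Let $W_j$ be the $d_A\times d_B$ slices of $W$ along $H$. Up to a permutation of columns, the last matrix is $\sum_jW_j\otimes\tilde W_j^\top$. Conditionally on $\tilde W$, (G2) lets us replace it by $X=\sum_jG_j\otimes\tilde W_j^\top$, where the $G_j$ are independent standard Gaussian $d_A\times d_B$ matrices. Now
$$\|\mathrm E_GXX^\top\|=d_B\|\tilde W_B\|^2,\qquad\|\mathrm E_GX^\top X\|=d_A\|\tilde W_A\|^2.$$

Since $\Sigma\preceq I$, we have $\|\Sigma_{AH}\|\le d_B\le D/d_B$. Thus (G1) gives $d_B\mathrm E\|\tilde W_B\|^2\le C\lambda D$, and likewise for $A$. A second application of (G1) gives $\mathrm E\|X\|^2\le C\lambda^2D$. Lemma A.1 with $R=\Sigma_{AB}$ now yields $\mathrm E\|W\|_{\mathcal S}^2\le C\lambda\sqrt D$. ∎

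**Lemma A.3** *Let $W$ be $D$-bounded with values in $A\otimes H'\otimes B$, where $H'\subseteq H$ has dimension at most $m$. Let $Q_{AH}$ be the heavy projection of $\Sigma_{AH}$. Let $Q_A$ be a projection on $A$ of rank at most $\sqrt D$ with $\|(I-Q_A)\Sigma_A(I-Q_A)\|\le\sqrt D$. Then*
$$\mathrm E\|(Q_A-Q_{AH})W\|_{\mathcal S}\le C(\sqrt m+\lambda^{5/2}D^{1/4}).$$

*Proof.* The two projections need not commute, but
$$Q_A-Q_{AH}=Q_A(I-Q_{AH})-(I-Q_A)Q_{AH}.$$
Every projected tensor below is $D$-bounded and lies in $A\otimes H'\otimes B$.

*Step 1.* Let $U_0=(I-Q_A)Q_{AH}W$. Since $Q_{AH}\Sigma_{AH}Q_{AH}\preceq\Sigma_{AH}$, the $A$-marginal of $Q_{AH}W$ is at most $\Sigma_A$. So the $A$-marginal of $U_0$ has norm at most $\sqrt D$.

The covariance of $Q_{AH}W$ is at most $Q_{AH}\otimes I_B$. Its $HB$-marginal is thus at most $(\operatorname{tr}_AQ_{AH})\otimes I_B$, whose norm is at most $\operatorname{tr}Q_{AH}\le\sqrt D$. By (G3), the same holds for $U_0$. Lemma A.1 and (G1) give $\mathrm E\|U_0\|_{\mathcal S}\le C\lambda^{1/2}D^{1/4}$.

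*Step 2.* The $AH$-marginal of $U_1=Q_A(I-Q_{AH})W$ has norm at most $\sqrt D$. Let $Q_B$ be the heavy projection of its $B$-marginal. Both the $B$-marginal and the $AH$-marginal of $(I-Q_B)U_1$ have norm at most $\sqrt D$. This tensor therefore obeys the same bound as $U_0$.

*Step 3.* The remainder $U_2=Q_BU_1$ lies in $A'\otimes H'\otimes B'$, where $A'$ and $B'$ are the ranges of $Q_A$ and $Q_B$. Let $Q_{AB}$ be the heavy projection of its $AB$-marginal. In suitable bases, the $H$-unfolding of $Q_{AB}U_2$ has at most $m$ rows and $\sqrt D$ columns. Lemma A.1 and (G2) give $\mathrm E\|Q_{AB}U_2\|_{\mathcal S}\le\sqrt m+D^{1/4}$.

*Step 4.* The remainder $U_3=(I-Q_{AB})U_2$ still lies in $A'\otimes H'\otimes B'$, and its $AB$-marginal has norm at most $\sqrt D$. Order the eigenvectors of its $A$-marginal in $A'$ by decreasing eigenvalue. Let $P_t$ project onto those with indices in $[2^t,2^{t+1})$. Then $P_t$ has rank at most $\min\{2^t,\sqrt D\}$, and the corresponding eigenvalues are at most $2^{-t}D$. Define $P'_{t'}$ on $B'$ in the same way.

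By (G3), each $P_tP'_{t'}U_3$ satisfies the hypotheses of Lemma A.2. There are $O(\lambda^2)$ such tensors, and their sum is $U_3$. The triangle inequality completes the proof. ∎

### A.2. Proof of Theorem 1

For $W\in\operatorname{span}\{\Phi_i^\ell\}$, let $h(W)$ be the maximum of $\langle T_1,W\rangle$ over feasible tuples. Lemma A.1 gives $h(W)\le\|W\|_F$.

**Lemma A.4** *Let $W$ be $D$-bounded, with values in this span, and supported on the first $m$ coordinates of every mode. Then*
$$\mathrm Eh(W)\le CK(\sqrt m+D^{1/4}\log^{5/2}n).$$

*Proof.* For $1\le k\le K$, let $Q_k$ be the heavy projection of the marginal of $W$ on the first $k$ modes. Let $Q_0$ be the identity on $A_0=\mathbb R$. We have $Q_K=0$ because $\Sigma\preceq I$, and $Q_kW\in A_k\otimes B_k$. By (3), $\langle T_k,Q_kW\rangle=\langle T_{k+1},Q_kW\rangle$ for $1\le k<K$. Hence
$$\langle T_1,W\rangle=\sum_{k=1}^K\langle T_k,(Q_{k-1}-Q_k)W\rangle.$$
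Apply Lemma A.3 in each $E_k$, where $\lambda\le C\log n$. ∎

Let $f\in\mathcal F(\Lambda)$ and $v=\hat f-f\in2\Lambda\mathcal C$. Since $\hat f$ is the projection of $y$ onto a convex set containing $f$, we have $\langle y-\hat f,v\rangle\ge0$. Therefore
$$\|\hat f-f^*\|^2-\|f-f^*\|^2=2\langle\hat f-f^*,v\rangle-\|v\|^2\le2\langle\epsilon,v\rangle-\|v\|^2.$$
It suffices to bound the offset complexity (Liang et al., 2015) as follows:
$$\Psi(\sigma):=\frac1n\,\mathrm E_{g\sim N(0,I_n)}\sup_{v\in2\Lambda\mathcal C}\big(2\sigma\langle g,v\rangle-\|v\|^2\big)\le C\sigma(\sigma+\Lambda K^{3/2})\rho_n.\tag{6}$$

For $1\le\ell\le J$, define the linear map $X_\ell g=n^{-1/2}\sum_ig_i(\Phi_i^\ell-\Phi_i^{\ell-1})$. Every nonzero entry of $\Phi_i^\ell-\Phi_i^{\ell-1}$ is an entry of $\Phi_i$ with some index above $2^{\ell-1}$. Since $\|\phi_{k,i}\|\le1$,
$$\|X_\ell\|_F^2\le p_\ell:=\sum_k\sum_{j>2^{\ell-1}}\mu_{k,j}\le CK2^{-\ell(a-1)}.\tag{7}$$

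Fix $1\le D\le n$, and put $\ell_0=\lfloor K^{-1}\log_2D\rfloor$ and $\ell_1=\lfloor\log_2D\rfloor$. For $\ell_0<\ell\le\ell_1$, put $D_\ell=2D/(\ell_1-\ell+1)^2\ge1$. Let $V\subseteq\mathbb R^n$ be spanned by

- the row space of $g\mapsto\sum_ig_i\Phi_i^{\ell_0}$, and
- the leading $\lfloor D_\ell\rfloor$ right singular vectors of $X_\ell$ (all of them if there are fewer), for each $\ell_0<\ell\le\ell_1$.

Then $\dim V\le2^{K\ell_0}+\sum_\ell D_\ell\le5D$. With $W^\ell=X_\ell(I-P_V)g$, every $v\in2\Lambda\mathcal C$ satisfies
$$2\sigma\langle g,v\rangle-\|v\|^2\le\sigma^2\|P_Vg\|^2+4\sigma\Lambda\sqrt n\sum_{\ell>\ell_0}h(W^\ell).$$

For $\ell_0<\ell\le\ell_1$, the covariance of $W^\ell$ has trace at most $p_\ell$ and norm at most $p_\ell/D_\ell$. So $\sqrt{D_\ell/p_\ell}\,W^\ell$ is $D_\ell$-bounded, and Lemma A.4 applies with $m=2^\ell$. (If $p_\ell=0$, then $W^\ell=0$.) For $\ell>\ell_1$, we use $\mathrm Eh(W^\ell)\le\sqrt{p_\ell}$. This gives
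$$\Psi(\sigma)\le\frac{5\sigma^2D}n+\frac{C\sigma\Lambda K}{\sqrt n}\Big\{\sum_{\ell_0<\ell\le\ell_1}\sqrt{p_\ell}\Big(\frac{2^{\ell/2}}{D_\ell^{1/2}}+\frac{\log^{5/2}n}{D_\ell^{1/4}}\Big)+\sum_{\ell>\ell_1}\sqrt{p_\ell}\Big\}.\tag{8}$$

Insert (7) and note that $2^{\ell_0+1}>D^{1/K}$. Apart from a factor $C\sqrt K$, the three contributions in braces are bounded as follows.

- The last is at most $D^{-(a-1)/2}$.
- The second is at most $D^{-1/4-(a-1)/(2K)}\log^3n=D^{1/4-b/2}\log^3n$.
- The first is at most $D^{-1/2}\sum_{\ell_0<\ell\le\ell_1}(\ell_1-\ell+1)2^{\ell(2-a)/2}$. For $a<2$, this is $O(D^{-(a-1)/2})$. For $a\ge2$, it is $O(D^{-1/2+(2-a)/(2K)}\log^2n)$, which is $O(D^{1/4-b/2}\log^2n)$ because $K\ge2$.

Taking $D=\max\{n^{1/(a+1)},n^{1/(b+3/2)}\}$ proves (6). ∎

### A.3. Proof of Theorem 3

Inequality (8) holds for every design, and its only design-dependent quantities are the $p_\ell$. An empirical eigenvalue tail is the least mean squared distance of the features to a subspace of the given dimension. Comparing with the leading population eigenspace gives $\mathrm Ep_\ell\le CK2^{-\ell(a-1)}$. By Jensen's inequality, (6) holds in expectation over the inputs.

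Let $v\in2\Lambda\mathcal C$ be the error vector of the fit. Its entries are at most $2\Lambda$ in absolute value, since $h(\pm\Phi_i)\le1$. Put $S_1=\sum_{i\le n/2}v_i^2$ and $S_2=\sum_{i>n/2}v_i^2$. By exchangeability, the prediction risk is $2\mathrm ES_2/n$. The projection inequality gives $S_1\le\sum_{i\le n/2}\epsilon_iv_i$, so
$$S_2\le\Big[2(S_2-S_1)-\tfrac12\|v\|^2\Big]+\Big[3\sum_{i\le n/2}\epsilon_iv_i-\tfrac12\|v\|^2\Big].$$

Take the supremum of each bracket over $2\Lambda\mathcal C$. Adding independent noise at the remaining indices can only increase the expected supremum of the second. It is therefore at most $\frac n2\mathrm E\Psi(3\sigma)$.

In the first bracket, swap inputs $i$ and $i+n/2$ at random. This multiplies the terms $v_{i+n/2}^2-v_i^2$ by independent signs without changing the expectation. By Jensen's inequality, we may replace the signs by $\sqrt{\pi/2}$ times standard Gaussians. The resulting Gaussian process has increments of variance at most $C\Lambda^2\|v-v'\|^2$.

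For Gaussian processes with the same mean function, larger increment variances give a larger expected supremum (the Sudakov–Fernique inequality; Chatterjee, 2005). The first bracket thus contributes at most $\frac n2\mathrm E\Psi(C\Lambda)$. Now apply (6). ∎

## B. Proofs of the lower bounds

Constants may now depend on $K$, $s$ and $\varepsilon$. It suffices to treat $0<\varepsilon<1/4$. Every instance uses the linear kernel in each mode, and each $\mathcal X_k$ is the finite set of vectors occurring in that mode. Unused sample positions receive the zero input. Put $\kappa^2=1/(2\log(4n))$.

We repeatedly use the following fact. If a uniform sign $z$ is observed through $N(\mu z,1)$ with $|\mu|\le1$, then every guess of $z$ is wrong with probability at least $\Pr(N(0,1)>1)>0.15$.

### B.1. Comparison of polynomial moments

**Lemma B.1** *Let $N\le m^{K-\varepsilon}$, and let $1\le\Delta\le2m^{\varepsilon/(4K)}$ be an integer. Fix $\gamma\in[0,1]$ and $z\in\{\pm1\}^N$, and write $\mathbb P$ for $\mathbb P_\gamma$ conditioned on $z$. For large $m$, every polynomial $p$ of degree at most $\Delta$ in $(\xi_i)_{i\le N}$ satisfies*
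$$|\mathrm E_{\mathbb P}p-\mathrm E_{\mathbb Q}p|\le Cm^{-\varepsilon/8}(\mathrm E_{\mathbb Q}p^2)^{1/2},\qquad|\mathrm E_{\mathbb P}p^2-\mathrm E_{\mathbb Q}p^2|\le Cm^{-\varepsilon/8}\,\mathrm E_{\mathbb Q}p^2 .$$

*Proof.* All norms are taken under $\mathbb Q$. Let $h_j=\mathrm{He}_j/\sqrt{j!}$ and $c_{ij}=(1-\gamma^2)^{j/2}\int h_j\,d\nu_{\delta z_i}$. Then:

- $c_{i0}=1$ and $c_{ij}=0$ for $1\le j<K$, by the definition of $\nu_\eta$;
- $|c_{ij}|\le C\delta$ for $K\le j<2K$, by exactness of $\nu_0$ and smoothness in $\eta$;
- $|c_{ij}|\le C$ for all $j$, by Cramér's bound $|h_j(t)|\le1.09e^{t^2/4}$ and boundedness of the nodes.

Define
$$L_j=\mathrm E_u\sum_{j_1+\dots+j_N=j}\ \prod_ic_{ij_i}h_{j_i}(\langle u,\xi_i\rangle).$$
For each $u$, expand in a Hermite basis whose first coordinate is along $u$. This shows that $\mathrm E_{\mathbb P}F=\sum_{j\le\deg F}\mathrm E_{\mathbb Q}[L_jF]$ for every polynomial $F$, with $L_0=1$. For an independent copy $u'$ of $u$,
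$$\|L_j\|_2^2=\mathrm E\langle u,u'\rangle^j\sum_{j_1+\dots+j_N=j}\ \prod_ic_{ij_i}^2,\qquad0\le\mathrm E\langle u,u'\rangle^j\le(j/m)^{j/2}.$$

Put $\theta=4\Delta\sqrt{2\Delta/m}$. Then $\theta\le1/2$ for large $m$, $\delta^2\le\theta^K$, and $N\theta^{2K}\le Cm^{-\varepsilon/4}$. Consequently,
$$\sum_{j=1}^{2\Delta}(4\Delta)^j\|L_j\|_2^2\le\big(1+C\delta^2\theta^K+C\theta^{2K}\big)^N-1\le Cm^{-\varepsilon/4}.$$
By Cauchy–Schwarz, $\sum_{j=1}^{2\Delta}(2\Delta)^{j/2}\|L_j\|_2\le Cm^{-\varepsilon/8}$. This proves the first claim.

Gaussian hypercontractivity states that $\|F\|_t\le(t-1)^{\deg F/2}\|F\|_2$ for $t\ge2$ (Janson, 1997, Chapter 5). With Hölder's inequality, it gives
$$|\mathrm E_{\mathbb Q}[L_jp^2]|\le\|L_j\|_{2\Delta+1}\|p\|_{2+1/\Delta}^2\le e\,(2\Delta)^{j/2}\|L_j\|_2\|p\|_2^2.$$
Summing over $1\le j\le2\Delta$ proves the second claim. ∎

### B.2. The hard instance and proof of Theorem 4

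Choose $m\asymp n^{1/(5K/2+a-1)}$, and let $N=\lfloor m^{K-\varepsilon}\rfloor$. Define
$$\psi_i=\frac{\kappa(\xi_i,1)}{2\sqrt m},\qquad w_k=\frac{(u,-\tau_k)}{\sqrt{1+\tau_k^2}},\qquad\omega=\delta\prod_{k=1}^K\frac{\kappa}{2\sqrt{m(1+\tau_k^2)}},\qquad M=\lfloor\omega^{-2}\rfloor.$$
The design contains $M$ copies of $(\psi_i,\dots,\psi_i)$ for each $i\le N$. We call these copies group $i$. They fit into the sample because
$$MN=O(m^{5K/2-\varepsilon}\log^Kn)=o(nm^{1-a}).$$
Let $f^*(x)=\prod_k\langle w_k,x^{(k)}\rangle$. Its factors have norm at most one, and its value on group $i$ is $\omega\,\mathrm{He}_K(\langle u,\xi_i\rangle)/\delta$.

Let $\mathcal G$ be the event that $\|\psi_i\|\le\kappa$ for all $i$ and that the matrix with rows $(\xi_i,1)$ has norm at most $C\sqrt N$. Given $u$ and the $t_i$, each $\xi_i$ is a bounded vector plus an independent Gaussian vector of covariance at most $I$. Also $N\ge m$. Gaussian concentration therefore gives $\mathbb P_\gamma(\mathcal G^c\mid z)\le CNe^{-c'm}$ for some $c'>0$.

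On $\mathcal G$, each normalized Gram matrix has rank at most $m+1$ and norm at most $CMN/(mn)=o(m^{-a})$. So the instance belongs to $\mathcal P_n$ for large $n$. Finally, $5K/2+a-1=K(b+\frac32)$, which gives
$$N/n\asymp m^{-\varepsilon}r_n(b+\tfrac12),\qquad n^{-\varepsilon}r_n(b+\tfrac12)=o(N/n).\tag{9}$$

For Theorem 4, take $\gamma=0$ and let the prior be the law of this instance conditioned on $\mathcal G$. We work under the unconditioned law and multiply the loss by $\mathbf 1_{\mathcal G}$, which bounds the Bayes risk from below. By (5), $f^*=\omega z_i$ on group $i$. Thus $y$ and $\xi$ are independent given $z$.

Fix $(z,y)$ and a sample position in group $i$. The error $p$ of the estimator at this position is a polynomial in $\xi$ of degree at most $\Delta=\lfloor2n^c\rfloor$. Choose $c$ so that $\Delta\le m^{\varepsilon/(4K)}$ for large $n$. Lemma B.1 applied to $p^2$, followed by hypercontractivity, gives $\mathrm E_{\mathbb P}p^4\le2\cdot9^\Delta(\mathrm E_{\mathbb Q}p^2)^2$. Applying the lemma to $p$ as well, and using $\Delta=o(m)$, we obtain
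$$\mathrm E_{\mathbb P}[p^2\mathbf 1_{\mathcal G}]\ge\mathrm E_{\mathbb P}p^2-\big(\mathbb P(\mathcal G^c)\,\mathrm E_{\mathbb P}p^4\big)^{1/2}\ge\tfrac12\mathrm E_{\mathbb Q}p^2 .$$

Now average over $(z,y)$. Under $\mathbb Q$, the design is independent of $(z,y)$, and $z_i$ is seen only through a Gaussian channel with $\mu^2=M\omega^2\le1$. A fitted value of the wrong sign has squared error at least $\omega^2$. So the average of $\mathrm E_{\mathbb Q}p^2$ is at least $0.15\,\omega^2$. Summing over positions, the Bayes risk is at least $0.075\,NM\omega^2/n\asymp N/n$. The theorem follows from (9). ∎

### B.3. Proof of Theorem 5

**Part (i).** Suppose that such an estimator exists. Given $(\xi_i,z_i)_{i\le N}$, take $n=\lceil m^{5K/2+a-1}\rceil$ and build the design of Section B.2. Generate independent outputs from $N(\omega z_i,1)$ on group $i$ and from $N(0,1)$ elsewhere. Run the estimator, and let $\hat z_i$ be the sign of its average fitted value on group $i$. Declare $\mathbb P_\gamma$ if $\hat z_i\ne z_i$ for at most $N/10$ indices.

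Under $\mathbb P_\gamma$, with probability $1-o(1)$, the event $\mathcal G$ holds and all $|g_i|\le\log m$. Then $f^*=\omega(z_i+e_i)$ on group $i$, where
$$|e_i|\le C\gamma\delta^{-1}\log m=Cm^{-3K/4}\log m.$$
Since $\sum_iM\omega^2e_i^2=o(1)$, the simulated outputs are within total variation distance $o(1)$ of model (1). Each incorrect sign contributes at least $M\omega^2/4\ge1/8$ to $n\|\hat f-f^*\|_n^2$. By (9) and Markov's inequality, the test accepts with probability $1-o(1)$.

Under $\mathbb Q$, condition on the estimator's input and internal randomness. The $z_i$ remain independent, and the $i$-th guess is wrong with probability at least the smaller posterior probability of $z_i$. These smaller probabilities are i.i.d. with mean above $0.15$. Two applications of Hoeffding's inequality show that the test accepts with probability $o(1)$. This contradicts Conjecture 1.

**Part (ii).** Given an XOR instance with $N=\lfloor m^{K/2-\varepsilon}\rfloor$, put
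$$n=\lceil m^{3K/2+a-1}\rceil,\qquad\omega=\kappa^Km^{-K/2},\qquad M=\lfloor(\omega\log m)^{-2}\rfloor,\qquad\mu=\omega\sqrt M\asymp1/\log m.$$
Group $i$ consists of $M$ copies of $(\kappa e_{j_{i1}},\dots,\kappa e_{j_{iK}})$, where the $e_j$ are the coordinate vectors of $\mathbb R^m$.

With probability $1-o(1)$, each index occurs at most $2N/m$ times in each mode. The normalized Gram matrices then have rank at most $m$ and norm at most $2MN/(mn)=o(m^{-a})$. Under the alternative, $f^*(x)=\prod_k\langle u/\sqrt m,x^{(k)}\rangle$ equals $\omega z_i$ on group $i$, where $z_i=\prod_ku_{j_{ik}}$. This instance belongs to $\mathcal P_n$.

We convert the bits into Gaussian observations, in the spirit of the rejection kernels of Brennan et al. (2018). Let $\pi$ be the density of $\frac12N(\mu,1)+\frac12N(-\mu,1)$. Let $\chi(t)$ be $\tanh(\mu t)/(1-2q)$ clipped to $[-1,1]$. Draw $t\sim\pi$. Set $\zeta_i=t$ with probability $(1+\beta_i\chi(t))/2$, and $\zeta_i=-t$ otherwise. Given $\beta_i$, the density of $\zeta_i$ is $\pi(t)(1+\beta_i\chi(t))$.

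Under the alternative, averaging over the flip gives the density $\pi(t)(1+z_i(1-2q)\chi(t))$. Wherever no clipping occurs, this equals the density of $N(\mu z_i,1)$. Clipping requires $|t|\ge(1-2q)/\mu$. The total variation error over all $i$ is therefore at most $CNe^{-c'\log^2m}=o(1)$, where $c'>0$ depends on $q$.

Generate the outputs in group $i$ as
$$\zeta_i\mathbf 1/\sqrt M+(I-\mathbf 1\mathbf 1^\top/M)g^{(i)},\qquad g^{(i)}\sim N(0,I_M),$$
and use $N(0,1)$ outputs elsewhere. Under the alternative, these follow (1) up to total variation distance $o(1)$. Define $\hat z_i$ as in part (i).

Because $3K/2+a-1=\frac K2(2b+1)$, we have $n^{-\varepsilon}r_n(2b)=o(N\mu^2/n)$. Each incorrect sign costs at least $\mu^2/n$ in loss. Under the alternative, the fraction of indices with $\hat z_i=\beta_i$ therefore tends to $1-q$ in probability.

Under the null, the $\beta_i$ are independent given the estimator's input, with conditional means $\chi(\zeta_i)$. Since $\mathrm E|\chi(\zeta_i)|=O(\mu)$, the same fraction tends to $1/2$. Thresholding it contradicts Conjecture 2.

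**Random design.** In either reduction, let $P$ be uniform on the $n$ constructed positions, and draw $n$ independent positions. The population eigenvalues and the $L_2(P)$ loss equal their fixed design counterparts. With probability $1-o(1)$, every group is drawn $M(1+o(1))$ times. Generate outputs with the actual counts in place of $M$, and let $\hat z_i$ be the sign of the prediction at the input of group $i$. Both arguments then apply unchanged. ∎

### B.4. Proof of Corollary 6

Theorem 1 of Kanagawa et al. (2016) bounds the risk of $\hat f_{\rm GP}$ by $O(r_n(a))$, uniformly, under the following conditions:

- Gaussian noise;
- kernels bounded by one, with metric entropy $O(t^{-2s})$;
- bounded rank and bounded factor norms;
- a constant lower bound on the probability that each unscaled Gaussian process has supremum norm at most one.

Our instances satisfy the first three. For the last, each $\mathcal X_k$ has at most $n$ points and the variances are at most $\kappa^2$. The probability is therefore at least $1-2ne^{-1/(2\kappa^2)}=1/2$.

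An algorithm as in the corollary would thus have risk $O(r_n(a))$ on the instances used in Section B.3. The two conditions on $s$ are equivalent to $a>b+\frac12$ and $a>2b$, respectively. For small $\varepsilon$, the corresponding reduction gives a contradiction. ∎

### B.5. Proof of Proposition 2

*All estimators.* The factors are bounded by one, so $\|\prod_kf_k-\prod_kf_k'\|_n\le\sum_k\|f_k-f_k'\|_n$. The class of products therefore has metric entropy $O(t^{-2s})$. Least squares over such a class has risk $O(n^{-1/(1+s)})$ (van de Geer, 2000, Theorem 9.1).

For the lower bound, make modes $2,\dots,K$ constant. In the first mode, take $m=\lceil n^{1/(1+a)}\rceil$ orthogonal inputs of squared norm $m^{1-a}$, each repeated $\lfloor n/m\rfloor$ times. The eigenvalues are at most $m^{-a}$, and every pattern of values $\pm m^{-a/2}$ is admissible. Each sign is seen through a channel with $\mu^2\le nm^{-1-a}\le1$. The Bayes risk is thus at least a constant times $m^{-a}\asymp r_n(a)$.

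*Linear estimators.* Let $m=\lfloor n^{1/(2K+a-1)}\rfloor$, and repeat each grid point $(e_{j_1},\dots,e_{j_K})$ exactly $m^K$ times. The $m$ nonzero eigenvalues in each mode equal $m^{2K-1}/n\le m^{-a}$. Draw the $K$ coefficient vectors independently and uniformly from $\{\pm m^{-1/2}\}^m$.

The values of $f^*$ at distinct grid points are centered and uncorrelated, with variance $m^{-K}$. The average risk of a linear estimator depends only on these moments. It is therefore at least the Bayes risk for independent Gaussian values, which is $m^K/(2n)\asymp r_n(b)$.

For the upper bound, take $D=\lceil n^{1/(1+b)}\rceil$ and $\ell_0$ as in Section A.2. As in (7), the map $g\mapsto n^{-1/2}\sum_ig_i(\Phi_i-\Phi_i^{\ell_0})$ has squared Frobenius norm $O(D^{1-b})$. Project $y$ onto the span of its leading $D$ right singular vectors and the row space of $g\mapsto\sum_ig_i\Phi_i^{\ell_0}$. The variance is at most $2D/n$ and the squared bias is $O(D^{-b})$, so the risk is $O(r_n(b))$. ∎
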